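# Budgeting via a VCG-like Mechanism: A Correction and Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Wagner and Meir states that their Utility-Sensitive VCG mechanism is strictly strategy-proof, provided that every good is valued by someone and social optima satisfy the marginal rate of substitution (MRS) conditions. We show that the theorem is false as stated. In their own running example, no payment rule makes the social optimum even weakly strategy-proof. The theorem becomes true if payments use each agent's true value for money, which is what the original argument tacitly assumes. It also becomes true for fully private types if each report is first divided by its money coefficient, which changes the welfare weights. One short argument proves both versions, under the original hypotheses applied to the respective objective. We also give a simpler proof, at full strength, of their second main result. With per-capita utilities, a fixed mean type and per-capita budget, and money coefficients bounded away from zero and infinity, Clarke payments vanish when the optimum is unique, and are $O(1/n)$ when it is also regular.

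## 1 Introduction

In the model of Wagner and Meir [11], $n$ agents choose a common tax $t$ and divide the resulting budget among $m$ public goods. Each agent privately knows her weights on the goods and a *money coefficient*, which measures how much she dislikes paying. The Utility-Sensitive VCG (US-VCG) mechanism maximizes the sum of the reported valuations. It computes VCG charges in units of utility and then converts them into money.

The conversion uses the money coefficient that the agent herself reports. Table 1 shows how she can exploit this.

| Reported money coefficient | Tax | Additional payment | True utility |
|---|---|---|---|
| 2 (true) | 225 | 23.18 | 26.71 |
| 3 (false) | 144 | 37.65 | 26.80 |

*Table 1. A profitable misreport in the running example of [11]. The computation is in Example 4.2.*

### 1.1 Motivation and Main Results

The main theorem of [11] is Theorem 4.9. (All numbers refer to the arXiv version.) It asserts that truthful reporting is strictly dominant in US-VCG if every good has positive mean weight and all social optima satisfy the MRS conditions. Our aim is a simpler proof. The literal statement cannot be proved, as Table 1 indicates, so it must first be corrected.

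**Contribution and paper structure.** Sections 2 and 3 set up the model. We then prove three results.

- *The statement fails for every choice of payments* (Proposition 4.3). The counterexample has three agents and two goods, and satisfies the hypotheses of the theorem.
- *Two corrected statements hold* (Theorem 4.5). The first keeps the outcome rule, hypotheses and conclusion of [11], but the designer must know the money coefficients. The second keeps types fully private, but reweights the agents, and the hypotheses then refer to the reweighted objective.
- *Payments vanish* (Theorem 5.2). This is the second main result of [11], Theorems 5.8 and 5.10, which its authors regard as the hardest. We prove it under its original assumptions, with a unique optimum for convergence and a regular one for the $O(1/n)$ rate.

We use elementary calculus and compactness, and no result of [11].

### 1.2 Proof Approaches

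**Strict incentives.** The argument in [11] relies on their Lemma 3.1. That lemma is proved by optimizing the allocation for each tax and differentiating along the resulting path. Interior and boundary outcomes are then treated separately. We keep their idea that first-order conditions identify a type, but take the amounts spent on the goods as coordinates. This removes the simplex constraint, and strictness reduces to the vanishing of a gradient at an interior maximum.

**Vanishing payments.** The larger saving is here. The proof in [11] follows the optimum as the mean type moves. It shows that the optimum is bounded and continuous, constructs a smooth branch of critical points by the Implicit Function Theorem, identifies that branch with the global optimum, and linearizes. We keep only boundedness. A Clarke payment is the maximum of one agent's loss minus $n$ times the average loss. Near a regular optimum, the first is at most linear in the distance $r$ and the average loss is at least quadratic. The rate then follows from
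$$Cr-ncr^2\le \frac{C^2}{4cn}.$$

### 1.3 Further related literature

We know of no other proof of these theorems and no earlier correction. The identity behind truthfulness is due to Clarke [3] and Groves [5]. Our counterexample is a violation of weak monotonicity, the standard necessary condition for implementation [1, 9]. Ma, Meir and Parkes [8] handle a private marginal value for money, over finitely many alternatives, by running VCG on willingness to pay. Our rescaling is the same idea in the present model. Lahkar and Mukherjee [7] obtain strict dominance in a different large-population model of public goods.

The size of Clarke payments in large populations was studied by Tideman and Tullock [10] and by Green, Kohlberg and Laffont [4]. Comparing a Lipschitz perturbation with quadratic growth is a standard device in optimization [2]. The utility model for the goods comes from Fain, Goel and Munagala [6].

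## 2 Model and Preliminaries

There are $n\ge2$ agents and an initial budget of $b_0\ge0$ per capita. A *budget decision* consists of a tax $t\ge-b_0$ and a point $x$ in the simplex $\Delta^m$ of distributions over the goods. We record it by the per-capita spending vector
$$y=(b_0+t)x\in\mathbb R^m_+,\qquad\text{so that}\qquad t=t(y):=\sum_jy_j-b_0 .$$

### 2.1 Preferences

Agent $i$ has a *type* $\alpha_i=(\alpha_{i,1},\dots,\alpha_{i,m},\alpha_{i,f})\in\Delta^m\times(0,\infty)$, whose last coordinate is her money coefficient. If she pays $P_i$ in addition to the tax, her utility is
$$u_i=\sum_j\alpha_{i,j}\theta_j(y_j)-\alpha_{i,f}\,f\big(t(y)+P_i\big).$$
For any coefficient vector $a$, put
$$v_a(y)=\sum_ja_j\theta_j(y_j)-a_f\,f(t(y)).$$
This is linear in $a$. As observed in [11], the social welfare $\sum_kv_{\alpha_k}$ therefore equals $nv_{\bar\alpha}$, where $\bar\alpha$ is the mean type.

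Sections 2–4 of [11] apply $\theta_j$ to total spending. For fixed $n$, replacing $\theta_j(z)$ by $\theta_j(nz)$ puts that model in the present form. We use the following assumptions from [11].

**Assumption 1.** Each $\theta_j$ is increasing, strictly concave and differentiable on $(0,\infty)$. Its value at $0$ is its limit there, possibly $-\infty$. Terms with coefficient zero are omitted from all sums.

**Assumption 2.** The function $f:\mathbb R\to\mathbb R$ is continuous and increasing, with $f(0)=0$. It is strictly convex to the left of $0$, strictly concave to the right, and differentiable except possibly at $0$.

**Assumption 3.** For every $j$, $\theta_j'(z/m)/f'(z)\to0$ as $z\to\infty$.

Thus $\theta_j'$ and $f'$ are positive wherever they exist. For $a\ge0$, the function $v_a$ is continuous with values in $[-\infty,\infty)$.

**Example 2.1 (Running example of [11]).** Let $n=3$, $m=2$, $b_0=0$, $\theta_j(z)=10\ln(3z)$ and $f(t)=\operatorname{sgn}(t)\sqrt{|t|}$. For a type $\alpha$,
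$$v_\alpha=10\sum_j\alpha_j\ln(3x_j)+10\ln t-\alpha_f\sqrt t .$$
Maximizing over $x$ and $t$ separately gives the unique optimum
$$y=(20/\alpha_f)^2\,(\alpha_1,\alpha_2).\tag{1}$$

The next lemma shows that optima exist and are bounded. The idea of looking at the best-funded good is taken from [11].

**Lemma 2.2.** *For every $\mu>0$ there is a compact $K\subset\mathbb R_+^m$ with the following property. If $a_f>0$ and $0\le a_j\le\mu a_f$ for all $j$, then $v_a$ attains its maximum, and does so only in $K$.*

*Proof.* Choose $T>0$ such that $\mu\theta_j'(t/m)<f'(t)$ for all $t>T$ and all $j$. Let $K=\{y\ge0:t(y)\le T\}$. If $t=t(y)>T$, then $y_j\ge t/m$ for some $j$, so $a_j\theta_j'(y_j)<a_ff'(t)$. Hence either $v_a(y)=-\infty$, or slightly lowering $y_j$ increases $v_a$. So for every $T'\ge T$, the maximum of $v_a$ on the compact set $\{y\ge0:t(y)\le T'\}$ is attained only in $K$. These sets exhaust $\mathbb R^m_+$. ∎

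## 3 Mechanisms

A mechanism maps reported types to a decision $y$ and payments $P_1,\dots,P_n$. It is *dominant strategy incentive compatible* (DSIC) if no agent can gain by misreporting, whatever the others report. It is *strictly* so (SDSIC) if every misreport strictly lowers her utility.

**Definition 3.1 (MRS conditions).** Let all coordinates of $a$ be positive. A maximizer $y$ of $v_a$ satisfies the *MRS conditions* if every $y_j$ is positive, $f$ is differentiable at $t(y)$, and
$$a_j\theta_j'(y_j)=a_ff'(t(y))\quad\text{for all } j .$$

Positivity of the $y_j$ is part of the conditions as they are used in [11]. The proof of Theorem 4.9 there says explicitly that boundary points do not satisfy them.

## 4 Utility-Sensitive VCG

### 4.1 Payments

**Definition 4.1 (US-VCG [11]).** Given reports $\alpha_1,\dots,\alpha_n$, choose a maximizer $y$ of $\sum_kv_{\alpha_k}$. With $t=t(y)$, define $p_i$ and the payment $P_i$ by
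$$p_i=h(\alpha_{-i})-\sum_{k\ne i}v_{\alpha_k}(y),\qquad f(t+P_i)=f(t)+\frac{p_i}{\alpha_{i,f}}.\tag{2}$$
Here $h$ is any function of the other agents' reports. The *Clarke rule* is $h(\alpha_{-i})=\max\sum_{k\ne i}v_{\alpha_k}$.

As in [11], the definition presupposes that (2) can be solved for $P_i$. This is automatic when $f$ is onto.

If an agent of type $\alpha_i$ reports $\alpha'$, the denominator in (2) becomes $\alpha'_f$. Her utility is therefore
$$u_i=v_{\alpha_i}(y)-\frac{\alpha_{i,f}}{\alpha'_f}\,p_i.\tag{3}$$
Lemma 4.3 of [11] correctly gives $u_i=v_{\alpha_i}(y)-p_i$ for a truthful report. The proof of their Theorem 4.9 uses the same formula for false reports, and so loses the factor $\alpha_{i,f}/\alpha'_f$.

**Example 4.2 (Running example, continued).** Use the Clarke rule. Let agent 1 have type $(\frac12,\frac12,2)$, and let the other two have type $(\frac12,\frac12,1)$. If she reports money coefficient $w$, then (1) gives $s:=\sqrt t=60/(w+2)$, and
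$$p_1=40\ln(20/s)-2(20-s),\qquad u_1=10\ln(3s^2/2)-2s-2p_1/w .$$
Taking $w=2$ and $w=3$ gives Table 1.

No other choice of $h$ helps, and neither does any other payment formula.

**Proposition 4.3.** *In Example 2.1, no mechanism that maximizes $\sum_kv_{\alpha_k}$ is DSIC. This remains true on the profiles where $\bar\alpha$ is positive and the optimum satisfies the MRS conditions. In particular, Proposition 4.5 and Theorem 4.9 of [11] are false as stated.*

*Proof.* Let agents 2 and 3 report $(0,1,12)$. For agent 1, consider the types $\alpha=(1,0,1)$ and $\alpha'=(\frac12,\frac12,\frac14)$. By (1), the respective outcomes are
$$y=\left(\tfrac13,\tfrac23\right)\tau,\qquad y'=\left(\tfrac16,\tfrac56\right)\tau',\qquad\text{where}\quad \frac{\tau}{\tau'}=\Big(\frac{24.25}{25}\Big)^2=0.97^2 .$$
Both mean types are positive. Both optima are interior critical points, so they satisfy the MRS conditions.

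Let $q$ and $q'$ be the values of $f$ at agent 1's total transfer in the two cases. If neither type gains by imitating the other, then dividing each utility by its money coefficient gives
$$10\ln y_1-q\ \ge\ 10\ln y_1'-q',\qquad 20\ln(y_1'y_2')-q'\ \ge\ 20\ln(y_1y_2)-q .$$
Adding these yields $y_1'(y_2')^2\ge y_1y_2^2$. However,
$$\frac{y_1y_2^2}{y_1'(y_2')^2}=\frac{32}{25}\cdot0.97^6\ge1.28\cdot0.82>1 .\qquad∎$$

*Remark.* Assumption 3 of [11] has a further clause, which says that marginal benefit exceeds marginal cost at zero spending. In their running example both quantities are infinite. For an instance that meets the clause literally, take $b_0=1$ and $f(t)=\operatorname{sgn}(t)(\sqrt{1+|t|}-1)$. If $\alpha_f<20$, then $v_\alpha$ increases in $t$ on $(-1,0]$. For $t\ge0$ it is the same function of $y$ as before, up to a constant. So (1) still holds for both mean types above, and the proof is unchanged.

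### 4.2 Definition of the corrected mechanisms

Either of the following changes removes the unwanted factor from (3).

**Definition 4.4.**

- *Informed US-VCG* uses the agent's true money coefficient as the denominator in (2). Everything else is unchanged, and she may still misreport all $m+1$ coordinates.
- *Rescaled US-VCG* replaces each report $\alpha_k$ by $\alpha_k/\alpha_{k,f}$, and applies Definition 4.1 to these vectors.

The informed mechanism is the one that the calculation in [11] actually analyzes. It agrees with US-VCG whenever money coefficients are reported truthfully. The rescaled mechanism needs no knowledge of the types, but it maximizes $\sum_kv_{\alpha_k}/\alpha_{k,f}$. By Proposition 4.3, the original objective cannot in general be kept when types are fully private.

### 4.3 Incentive Compatibility

**Theorem 4.5.** *Consider either mechanism of Definition 4.4, with any $h$ and any tie-breaking. Fix the type of agent $i$ and the reports of the others. Let $a$ be the sum of these $n$ vectors, taken after rescaling in the rescaled mechanism. Suppose that $a_j>0$ for all $j$ and that every maximizer of $v_a$ satisfies the MRS conditions. Then every misreport strictly lowers the utility of agent $i$.*

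*Proof.* Whatever she reports, (2) shows that her utility at the resulting decision $y$ is $v_a(y)-h$ in the informed mechanism, and $\alpha_{i,f}(v_a(y)-h)$ in the rescaled one. Truthful reporting makes $y$ a maximizer of $v_a$.

A misreport changes the sum $a$ to $a+\delta$, where $\sum_{j=1}^m\delta_j=0$ in the informed mechanism and $\delta_f=0$ in the rescaled one. In both cases $\delta\ne0$, because distinct types are never proportional.

Suppose the misreport costs her nothing. Then its outcome $y$ maximizes both $v_a$ and $v_{a+\delta}$. By hypothesis, $y$ is an interior point at which both functions are differentiable. So both gradients vanish, and subtracting them gives
$$\delta_j\,\theta_j'(y_j)=\delta_f\,f'(t(y))\quad\text{for all }j .$$
The derivatives are positive, so the $m+1$ coordinates of $\delta\neq0$ are all positive or all negative. This is impossible if $\sum_{j=1}^m\delta_j=0$, and also if $\delta_f=0$. ∎

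For the informed mechanism $a=n\bar\alpha$, so the hypotheses and conclusion are exactly those of Theorem 4.9 in [11]. Each mechanism is SDSIC on any domain of types where its hypotheses always hold. By (1), the types with positive coordinates in Example 2.1 form such a domain for both.

## 5 Vanishing Payments Under Per-Capita Utilities

We now fix $m$, the $\theta_j$ and $f$, use the Clarke rule, and evaluate payments at truthful reports. US-VCG and its informed version then coincide.

Following [11], a population has *characteristic triplet* $\sigma=(b_0,\mu,\bar\alpha)$ if its initial budget per capita is $b_0$, its mean type is $\bar\alpha$, and $1/\mu<\alpha_{k,f}<\mu$ for all $k$.

**Definition 5.1 (Regular maximum [11]).** Define $F=(F_1,\dots,F_{m+1})$ by
$$F_j(x,t)=\bar\alpha_j\theta_j'\big(x_j(b_0+t)\big)-\bar\alpha_ff'(t)\quad(j\le m),\qquad F_{m+1}(x,t)=\sum_jx_j-1 .$$
A maximizer of $v_{\bar\alpha}$ is *regular* if $F$ is defined near it, vanishes at it, and has an invertible derivative there. In particular, a regular maximizer is interior.

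**Theorem 5.2.** *Fix $\sigma$, and suppose that $v_{\bar\alpha}$ has a unique maximizer $y^*$. The following bounds hold for every agent $i$ in every population of size $n$ with triplet $\sigma$.*

1. *For each $\varepsilon>0$ there is $n_\varepsilon(\sigma)$ such that $0\le P_i<\varepsilon$ whenever $n>n_\varepsilon(\sigma)$.*
2. *If $y^*$ is regular, there are $\mathcal B(\sigma)$ and $n(\sigma)$ such that $0\le P_i\le\mathcal B(\sigma)/n$ whenever $n>n(\sigma)$.*

*The same holds for rescaled US-VCG, with $\bar\alpha$ taken to be the mean of the rescaled types.*

*Proof.* In the rescaled case, let $\alpha_k$ denote the rescaled type. In either case, all coordinates of $\alpha_k$ lie in $[0,\mu]$, with $\alpha_{k,f}\ge1/\mu$ and $\alpha_{k,j}\le\mu\alpha_{k,f}$. Hence Lemma 2.2 applies to all nonempty sums of types, with a single set $K$. No constant below depends on $n$, on $i$, or on the particular population.

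Put $t^*=t(y^*)$, and let $D(y)$ be the vector with coordinates
$$D_j(y)=\theta_j(y_j)-\theta_j(y_j^*),\qquad D_f(y)=f(t^*)-f(t(y)).$$
If $\bar\alpha_j=0$, then no agent values good $j$, and we set $D_j=0$ instead. Each coordinate of $D$ is continuous with values in $[-\infty,\infty)$, and $D(y^*)=0$. The average loss
$$L(y):=-\bar\alpha\cdot D(y)=v_{\bar\alpha}(y^*)-v_{\bar\alpha}(y)$$
is positive for $y\ne y^*$. The types of the agents other than $i$ sum to $n\bar\alpha-\alpha_i$, so the Clarke rule gives
$$p_i=\max_{y\in K}\ (n\bar\alpha-\alpha_i)\cdot D(y)\ \ge\ 0.\tag{4}$$

**Only decisions near $y^*$ matter.** Fix $N$ such that every nonzero coordinate of $N\bar\alpha$ is at least $\mu$. Then $0\le N\bar\alpha-\alpha_i\le N\bar\alpha$ coordinatewise. The coordinates of $D$ are bounded above on $K$, so $(N\bar\alpha-\alpha_i)\cdot D\le M$ on $K$ for some constant $M$.

Take $\rho>0$ small enough that $D$ is finite for $|y-y^*|<\rho$. On the compact set $\{y\in K:|y-y^*|\ge\rho\}$ we have $L\ge\eta$ for some $\eta>0$. For $n>N$, the maximand in (4) is at most $M-(n-N)\eta$ on this set, and this is negative for large $n$. So for all $n$ beyond a threshold depending only on $\sigma$ and $\rho$,
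$$p_i\le\sup_{|y-y^*|<\rho}\Big(\mu\|D(y)\|_1-nL(y)\Big).\tag{5}$$

**Part 1.** Drop the term $-nL$ from (5). Since $D(y)\to0$ as $y\to y^*$ and $\rho$ can be arbitrarily small, $p_i\to0$ uniformly. The inverse $f^{-1}$ is defined and continuous near $f(t^*)$. Thus for large $n$, (2) gives
$$0\le P_i\le f^{-1}\big(f(t^*)+\mu p_i\big)-t^*,\tag{6}$$
and the right side tends to $0$ uniformly.

**Part 2.** The change of coordinates $\psi(y)=\big(y/\sum_jy_j,\ t(y)\big)$ satisfies $F\circ\psi=(-\nabla L,0)$ near $y^*$. Its derivative is injective, because it has the smooth left inverse $(x,t)\mapsto(b_0+t)x$. By regularity and the chain rule, the Hessian of $L$ at $y^*$ is nonsingular. Since $y^*$ is an interior minimum of $L$, that Hessian is positive definite.

Also, $D$ is differentiable at $y^*$. Hence there are $\rho,c,C>0$ such that
$$L(y)\ge cr^2\quad\text{and}\quad\mu\|D(y)\|_1\le Cr\qquad\text{whenever } r:=|y-y^*|<\rho .$$
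For large $n$, (5) now gives
$$p_i\le\max_{r\ge0}\,(Cr-ncr^2)=\frac{C^2}{4cn}.$$
Finally, $f'(t^*)>0$, so (6) yields $P_i\le2\mu p_i/f'(t^*)$ for large $n$. We may take $\mathcal B(\sigma)=\mu C^2/\big(2cf'(t^*)\big)$. ∎

## 6 Concluding Remarks

The strict incentive theorem of [11] is false as stated, because an agent can influence the rate at which her VCG charge is converted into money. Once that rate is fixed, strictness follows from the MRS hypothesis by subtracting two gradients. The vanishing-payment theorems need no correction, and both follow from the single estimate (5).

**Future Directions.** We have not treated the rebates, biased mechanisms or heterogeneous taxes of [11]. Their payment formulas also divide by the reported money coefficient, so their incentive claims should be re-examined. It would also be useful to know how much of the original welfare objective is lost by rescaling.
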